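# Distributed Compressed Sensing with Anonymous Sensors

Claude

*Autonomous unpublished manuscript*

*Abstract*—In distributed compressed sensing, $J$ sensors observe length-$N$ signals with a common support of size $K$, and each sends $M$ projections taken with its own Gaussian matrix. For Gaussian coefficients and $J\to\infty$, $M=1$ identifies the support and $M=K$ recovers the signals, provided that the decoder knows who sent each packet. We ask what happens when it knows the matrices but not the senders, and we answer in the noiseless Gaussian model. For fixed $N>K\ge2$, the thresholds $1$ and $K$ become $K$ and $K+1$. When $K$ grows, far fewer measurements suffice for the support. Let $L=\ln\ln\binom NK$, and assume $N\ge2K$, $L=o(K)$ and $J=e^{(\beta+o(1))L}$ with $\beta>1$. Then support recovery has an all-or-nothing transition at $M=c(\beta)\sqrt{KL}$. The explicit constant $c(\beta)$ falls from $2$ to $\sqrt2$ as $\beta$ rises to $3/2$, and further sensors do not lower it. The decoder that attains this threshold searches over all supports.

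## I. Introduction

A sensor network gains from having many members because each contributes fresh evidence about a shared structure. Using that evidence normally requires knowing where it came from. Yet an identifier costs $\log_2J$ bits, which can exceed the payload of a sensor that takes a few measurements. A relay may also remove identifiers to protect the participants.

### A. Distributed compressed sensing (DCS)

Duarte, Sarvotham, Baron, Wakin and Baraniuk [1] introduced the common sparse supports model, JSM-2. They showed that, as $J\to\infty$, their One-Step Greedy Algorithm (OSGA) finds the support from one measurement per sensor and the signals from $K$. Ramesh, Murthy and Tyagi [2] later showed that $\Theta((K/M)^2\log(K(N-K)))$ sensors are necessary and sufficient for the support when $(\log K)^2\le M<K/2$. These results, like the pursuit algorithm DCS-SOMP of [1], pair each measurement vector with the matrix that produced it.

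### B. Anonymous sensors

We keep the model of [1] and withhold that pairing. Can the decoder still find the support by listening to enough sensors?

The difficulty is that the limiting distribution of the packets does not depend on the support. Only the fluctuations of the packet collection, compared with those of the matrix collection, are informative. We show that for $M<K$ this information stays bounded as $J\to\infty$. However, the bound is about $e^{M^2/2K}$ when $\sqrt K\ll M\ll K$, and a decoder can exploit it. For $N\ge2K$ polynomial in $K$ and $J\ge K^{3/2}$, the resulting threshold is $M\sim\sqrt{2K\ln K}$.

Unknown orderings are also studied in unlabeled sensing [3], [4] and in shuffled regression. For the latter, Gong, Wu and Xu [5] obtain detection and recovery thresholds without recovering the permutation. In those problems all shuffled items measure the same unknown vector or vectors. Here every packet measures a new signal, and only the support persists.

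Closest to our analysis is the *broken sample problem* [6]. Bai and Hsing [7] and Jiao, Wu and Xu [8] characterized when dependence between two unpaired samples from a fixed distribution can be detected. We borrow their second-moment identity. Our task is to select one of $\binom NK$ overlapping hypotheses, which requires exponentially small error bounds at finite $J$, even for supports that differ in one index. To our knowledge, JSM-2 has not been studied without sender identities.

Section II reviews broken samples, Section III gives the model, and Section IV presents the algorithm and the results. Section V concludes. Proofs are in the appendices.

## II. Broken Samples

Let $(X,Y)$ have law $P$, and let $Q$ be the product of its marginals. Let $k\ge0$ be a kernel in $L^2(Q)$ whose integral operator has singular values $\lambda_0\ge\lambda_1\ge\cdots$, so that $\sum_i\lambda_i^2=\|k\|^2$. For mutually independent $X_1,\dots,X_n,Y_1,\dots,Y_n$ with these marginals, put
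$$\Lambda_n[k]=\frac1{n!}\sum_{\sigma}\prod_{j=1}^nk(X_j,Y_{\sigma(j)}),$$
where $\sigma$ ranges over permutations. Expanding the square shows that $\mathbb E\Lambda_n[k]^2$ is the average over $\sigma$ of $\prod_{\text{cycles }c}\sum_i\lambda_i^{2|c|}$. The cycle index formula then gives, as in [7], [8],
$$\sum_{n\ge0}\zeta^n\,\mathbb E\Lambda_n[k]^2=\prod_{i\ge0}(1-\zeta\lambda_i^2)^{-1}.$$

We use two consequences. If $k=dP/dQ$, then $\lambda_0=1$. If in addition $\lambda_1^2\le1/2$, then for every $n$,
$$\mathbb E\Lambda_n[k]^2\le\prod_{i\ge1}(1-\lambda_i^2)^{-1}\le e^{2(\|k\|^2-1)}.\tag1$$
If only $0\le k\le dP/dQ$, then $\lambda_0\le1$. Take $\zeta=J/(J+1)$ and use $(1-\zeta x)^{-1}\le(1-\zeta)^{-x}$ for $x\in[0,1]$. This gives
$$\mathbb E\Lambda_n[k]^2\le e\,(J+1)^{\|k\|^2}\qquad(n\le J).\tag2$$

## III. Anonymous Joint Sparsity Model

### A. JSM-2 with shuffled packets

Throughout, $2\le K<N$ and the sparse basis is the identity. The support $\Omega$ is a uniformly random $K$-subset of $\{1,\dots,N\}$. The signals $x_1,\dots,x_J$ are supported on $\Omega$, with i.i.d. $\mathcal N(0,1)$ coefficients there. Sensor $j$ has an independent $M\times N$ matrix $\Phi_j$ with i.i.d. $\mathcal N(0,1)$ entries and sends the *packet* $y_j=\Phi_jx_j$.

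The decoder knows $K$ and $\Phi_1,\dots,\Phi_J$. It receives $\tilde y_i=y_{\pi(i)}$, $1\le i\le J$, where $\pi$ is an unknown uniformly random permutation. As in [1], the matrices are independent. With a single shared matrix the order of the packets would not matter.

### B. The information in one packet

Let $M\le K$, and write $\Phi_\Gamma$ for the columns of $\Phi$ indexed by $\Gamma$. Given its matrix, a packet has the $\mathcal N(0,W)$ density $p(y|\Phi_\Omega)$, where $W=\Phi_\Omega\Phi_\Omega^{\mathsf T}$. Its marginal density $p(y)$ does not depend on $\Omega$. Let $P$ be the law of $(\Phi_\Omega,y)$ and $Q$ the product of its marginals. Define
$$\ell=\frac{p(y|\Phi_\Omega)}{p(y)},\qquad S=\mathbb E_P\,\ell=\mathbb E_Q\,\ell^2,\qquad V=\mathbb E_P\min\{\ell,J\}.$$

Let $\mathbb Q$ be the law under which all matrices and packets are independent. Given $\Omega$, the decoder's data have density $\Lambda_\Omega=\Lambda_J[\ell]$ with respect to $\mathbb Q$, evaluated at the $\Phi_{j,\Omega}$ and the $\tilde y_i$.

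A single statistic explains the scale of our results:
$$T=\|y\|^2/(y^{\mathsf T}W^{-1}y).$$
It is $\chi^2_K$ when the packet belongs to the matrix and $\chi^2_{K-M+1}$ when it does not (Lemma 1). These laws separate once $M\gg\sqrt K$.

## IV. Reconstruction Algorithms

### A. Recovery via the Mixture Score Algorithm (MSA)

Our decoder makes no attempt to match packets with sensors. It maximizes a pseudo-likelihood, a device used for broken samples in [9]. For $M\le K$ it runs as follows.

1) **Predict:** For each $K$-set $\Gamma$, form $m_\Gamma(y)=\sum_{j=1}^Jp(y|\Phi_{j,\Gamma})$.

2) **Select:** Output the $\Gamma$ that maximizes $\sum_{i=1}^J\ln m_\Gamma(\tilde y_i)$.

*Proposition 1:* For $M\le K$, the error probability of MSA is at most
$$\exp\big(KN\,e^{-(V-4)/(20000K)}\big)-1.$$

The converse is expressed in the same quantities.

*Proposition 2:* Let $M<K$. Fix any criterion of success under which each possible output succeeds for at most a fraction $\mu$ of the supports. For every decoder, every integer $b\ge1$ and every $\tau\ge1$,
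$$\Pr(\text{success})\le\sqrt\mu\,e^{S-1},\tag3$$
$$\Pr(\text{success})\le\frac Vb+\frac{JS}\tau+\sqrt{e\mu}\;\tau^b(J+1)^{b+V/2}.\tag4$$

We first consider the limit taken in [1].

*Theorem 1:* Fix $N>K\ge2$ and $M$.

1) If $M\ge K$, then MSA, applied to the first $K$ measurements of each packet, recovers $\Omega$ with probability tending to one as $J\to\infty$.

2) If $M<K$, then $S<\infty$, and for every $J$ every decoder errs with probability at least $e^{-4(S-1)}/64$.

*Theorem 2:* Fix $N>K\ge2$ and $M$.

1) If $M\ge K+1$, then $\Omega$, $\pi$ and all the signals can be recovered almost surely, for every $J$.

2) If $M\le K$, then $D_0=\mathbb E_P\ln\ell$ is finite. For $J\ge2$, any decoder, even one given $\Omega$, identifies the packets of an expected fraction at most $(D_0+1)/\ln J$ of the sensors. The same bound holds for the fraction of the $x_j$ that it reconstructs exactly.

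Thus at $M=K$ a large network reveals its support, while almost none of its packets can be traced.

### B. Recovery at large sparsity

The error floor in Theorem 1 can be extremely small when $K$ is large. Our main result locates the point where recovery becomes possible. Define
$$L=\ln\ln\binom NK,\qquad c(\beta)=\begin{cases}2\big(\sqrt{2\beta-1}-\sqrt{\beta-1}\big),&1<\beta\le3/2,\\ \sqrt2,&3/2\le\beta\le\infty.\end{cases}$$

*Theorem 3:* Let $K\to\infty$ with $N\ge2K$, $L=o(K)$ and $(\ln J)/L\to\beta\in(1,\infty]$. Put $M^*=c(\beta)\sqrt{KL}$ and fix $\varepsilon\in(0,1)$.

1) If $M\ge(1+\varepsilon)M^*$, then MSA, applied to the first $\lceil(1+\varepsilon)M^*\rceil$ measurements of each packet, recovers $\Omega$ exactly with probability tending to one.

2) If $M\le(1-\varepsilon)M^*$, then for every fixed $\delta>0$ and every decoder that outputs a $K$-set $\hat\Omega$,
$$\Pr\big(|\hat\Omega\cap\Omega|\ge(K/N+\delta)K\big)\to0.$$

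Below the threshold, no decoder improves on the fraction $K/N$ found by guessing. The threshold depends on $N$ only through an iterated logarithm. It reaches its lowest value with about $(\ln\binom NK)^{3/2}$ sensors. As with the sparse mixture detection boundary [10], its two branches arise according to whether or not truncating a second moment changes its exponent.

Partial identifiers can be traded for measurements.

*Corollary 1:* Suppose there are $G$ known groups of $J$ sensors each, and packets are shuffled only within groups. Under the assumptions of Theorem 3, with $\beta\ge3/2$ and $(\ln G)/L\to\kappa\in[0,1)$, both conclusions hold with $M^*=\sqrt{2(1-\kappa)KL}$. Here MSA adds the scores of the groups.

### C. Scores computed one index at a time

OSGA and the first step of DCS-SOMP score an index $n$ using only the packets and the $n$th columns of the matrices. Near the threshold, every such score is uninformative.

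*Proposition 3:* Let $K\to\infty$ with $M=o(K)$. Consider the shuffled packets together with the $n$th columns of $\Phi_1,\dots,\Phi_J$. Their laws given $n\in\Omega$ and given $n\notin\Omega$ are at total variation distance $o(1)$, uniformly in $N$ and $J$.

## V. Conclusions

In the noiseless Gaussian JSM-2 model, anonymity moves the fixed-dimension thresholds of [1] from $1$ and $K$ to $K$ and $K+1$. In the regime of Theorem 3, the support needs only $c(\beta)\sqrt{KL}$ measurements per sensor. We have not treated noise or the range $\beta\le1$. MSA examines $\binom NK$ candidates, and we do not know whether a polynomial-time decoder can succeed with $M=o(K)$.

## Appendix A: One Matrix and One Packet

Put $d=K-M\ge0$ and $A=(\det W)/T$. Then
$$p(y|\Phi_\Omega)=(2\pi)^{-M/2}A^{-1/2}T^{-1/2}e^{-\|y\|^2/2T}.\tag5$$
Write the coefficient vector as $Ru$, where $R^2\sim\chi_K^2$ and $u$ is uniform on the unit sphere. Then $y=Rz$, where $z=\Phi_\Omega u$ is standard Gaussian and $R$ is independent of $(\Phi_\Omega,z)$. Replacing $y$ by $z$ does not change $T$ or $A$.

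*Lemma 1:*

(a) Under $Q$, the variables $y,T,A$ are independent, $T\sim\chi^2_{d+1}$, and $A$ is a product of independent $\chi_i^2$ variables, $d+2\le i\le K$. Under $P$, $T\sim\chi^2_K$.

(b) $S<\infty$ if $M<K$, and $S=\infty$ if $M=K$.

(c) For $M<K$, the kernel $\ell$ has $\lambda_1^2\le1/K$.

*Proof:* (a) Under $Q$, rotate $y$ to the first coordinate axis. Then $T$ is the squared distance from the first row of $\Phi_\Omega$ to the span of the other rows, and $A$ is the Gram determinant of those rows. Gram–Schmidt gives their laws. By (5), the $P$-density of $(T,y)$ is proportional to $t^{d/2-1}e^{-t/2}e^{-\|y\|^2/2t}$. Integrating out $y$ leaves a multiple of $t^{K/2-1}e^{-t/2}$.

(b) If $M=K$, then $A$ has a $\chi_2^2$ factor, so $\mathbb E_QA^{-1}=\infty$. By (5) and (a), $S=\infty$.

Now let $M<K$ and $r=\|y\|$. We have $p(y)=\mathbb E[(2\pi R^2)^{-M/2}e^{-r^2/2R^2}]$. Restricting to $R^2\in[r+1,r+2]$ gives
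$$p(y)\ge c(r+2)^{-M/2}e^{-r}\ge c'e^{-1.1r}.$$
Also, $p(y|\Phi_\Omega)^2$ is a constant times $(\det W)^{-1/2}$ times the $\mathcal N(0,W/2)$ density. With $g$ an independent standard Gaussian vector in $\mathbb R^M$,
$$S\le C\,\mathbb E\big[(\det W)^{-1/2}e^{1.1\|g\|\sqrt{\operatorname{tr}W/2}}\big]\le C\,\mathbb Ee^{0.4\|g\|^2}\;\mathbb E\big[(\det W)^{-1/2}e^{0.4\operatorname{tr}W}\big].$$
Rescaling the Gaussian entries turns the last factor into a constant times $\mathbb E(\det W)^{-1/2}=\prod_{i=d+1}^K\mathbb E\chi_i^{-1}$. This is finite because $d\ge1$.

(c) Let $f(y)$ have mean zero, and put $h(z)=\mathbb E_Rf(Rz)$. Then $h$ has mean zero and $\|h\|\le\|f\|$. Let $h_i$ be its Hermite components and $u'$ an independent copy of $u$. Mehler's formula gives
$$\big\|\mathbb E_P[f(y)|\Phi_\Omega]\big\|^2=\mathbb E\,h(\Phi_\Omega u)h(\Phi_\Omega u')=\sum_{i\ge1}\|h_i\|^2\,\mathbb E\langle u,u'\rangle^i\le\|f\|^2/K.$$
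The last step holds because the odd moments vanish and the even ones are at most $\mathbb E\langle u,u'\rangle^2=1/K$. ∎

*Lemma 2:* Suppose $\sqrt K\ll M\ll K$, and put $I=M^2/4K$. For each fixed $s\in[0,1]$,
$$\mathbb E_P\,\ell^s\le e^{(s+s^2+o(1))I},\tag6$$
$$V\ge e^{-(s^2+o(1))I}\min\{J,e^{(1+2s)I}\}.\tag7$$

*Proof of (6):* Let $\ell^\circ$ be the likelihood ratio of the pair $(\Phi_\Omega,z)$. Since $\ell=\mathbb E_Q[\ell^\circ|\Phi_\Omega,y]$, Jensen's inequality gives
$$\mathbb E_P\ell^s=\mathbb E_Q\ell^{1+s}\le\mathbb E_P(\ell^\circ)^s.$$

Given $\Phi_\Omega$, the density of $z$ is a constant times $(\det W)^{-1/2}(1-z^{\mathsf T}W^{-1}z)_+^{d/2-1}$. Put $Z=\|z\|^2$ and let $f_i$ denote the $\chi^2_i$ density. Lemma 1(a) and the normalization $\mathbb E_Q[\ell^\circ|z]=1$ yield
$$\ell^\circ=\ell_A\ell_T,\qquad\ell_A=\frac{A^{-1/2}}{\mathbb E_QA^{-1/2}},\qquad\ell_T=\frac{f_d(T-Z)}{f_{d+1}(T)}.$$
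Hence under $P$ the variables $A$, $Z\sim\chi^2_M$ and $T-Z\sim\chi^2_d$ are independent.

Since $\mathbb E\chi_i^{-2}=1/(i-2)$ and $\mathbb E\chi_i^{-1}\ge i^{-1/2}$,
$$\mathbb E_P\ell_A^s\le(\mathbb E_Q\ell_A^2)^s\le\prod_{i=d+2}^K\frac i{i-2}=\frac{K(K-1)}{d(d+1)}\to1.$$

Under $P$, the ratio $B=Z/T\sim\mathrm{Beta}(M/2,d/2)$ is independent of $T$, and
$$\ell_T=(\mathbb E\chi_d)\,T^{-1/2}(1-B)^{d/2-1}e^{TB/2}.$$
We integrate over $T$, using
$$\mathbb E[T^{-s/2}e^{sTB/2}\,|\,B]=(1-sB)^{-(K-s)/2}\,\mathbb ET^{-s/2}$$
and $(\mathbb E\chi_d)^s\,\mathbb ET^{-s/2}\le(d/(K-2))^{s/2}\le1$. With $a=(M+2)/2$, this gives
$$\mathbb E_P\ell_T^s\le\mathbb E\left[\Big(\frac{(1-B)^s}{1-sB}\Big)^{(K-s)/2}(1-B)^{-sa}\right]\le\mathbb E\Big[e^{-(K-1)s(1-s)B^2/4}(1-B)^{-sa}\Big].$$
The second inequality uses $\ln\frac{(1-B)^s}{1-sB}=\sum_{i\ge2}(s^i-s)B^i/i\le-s(1-s)B^2/2$.

Because $(\ln\Gamma)''(x)\sim1/x$,
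$$\mathbb E(1-B)^{-sa}=\frac{\Gamma(d/2-sa)\,\Gamma(K/2)}{\Gamma(d/2)\,\Gamma(K/2-sa)}=e^{(2s+o(1))I}.$$
Fix a small $\eta>0$. The event $B\ge(1-\eta)M/K$ therefore contributes at most $e^{(2s-(1-\eta)^2s(1-s)+o(1))I}$. Its complement has probability at most $2e^{-c_\eta M}$, by chi-square tail bounds for $Z$ and $T$, and there the integrand is $e^{O(I)}$. This contribution is negligible because $I=o(M)$. Letting $\eta\to0$ proves (6).

*Proof of (7):* For any event $F$, the part of $F$ on which $\ell<P(F)/(2Q(F))$ has $P$-probability at most $P(F)/2$. Thus
$$V\ge\tfrac12P(F)\min\{J,\;P(F)/(2Q(F))\}.$$
Take $F=\{T\ge K+sM\}$. Cramér's moderate deviation theorem [11] gives $\ln\Pr(\chi_n^2\ge n+x)\sim-x^2/4n$ for $\sqrt n\ll x\ll n$. By Lemma 1(a),
$$P(F)=e^{-(s^2+o(1))I},\qquad Q(F)=e^{-((1+s)^2+o(1))I}.$$
For $s=0$, the first estimate follows from $P(F)\to1/2$. ∎

## Appendix B: Proof of Proposition 1

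We may assume $V\ge4$, since otherwise the bound exceeds one. Fix $\Omega$ and a competitor $\Gamma$ with $|\Omega\setminus\Gamma|=t\ge1$. Write
$$p_j=p(\cdot|\Phi_{j,\Omega}),\quad p_j'=p(\cdot|\Phi_{j,\Gamma}),\quad m=\sum_jp_j,\quad m'=\sum_jp_j',$$
and define
$$H=\int\frac{(m-m')^2}{m+m'+2Jp}\,dy\in[0,2J].$$

**Step 1: Condition on the matrices.** The scores do not depend on $\pi$, and the $y_j$ are conditionally independent. Apply Markov's inequality to $\prod_j\sqrt{m'(y_j)/m(y_j)}$, and then $x\le e^{x-1}$. The conditional probability that $\Gamma$ scores at least as high as $\Omega$ is at most
$$\prod_j\int p_j\sqrt{m'/m}\le\exp\Big(\int\sqrt{mm'}-J\Big)=\exp\Big(-\tfrac12\int(\sqrt m-\sqrt{m'})^2\Big)\le e^{-H/4}.$$

**Step 2: Concentration of $H$.** We use the entropy method for lower tails [12]. Note that
$$H=\sup_w\int\big[2w(m-m')-w^2(m+m'+2Jp)\big],$$
with maximizer $w=(m-m')/(m+m'+2Jp)$, which satisfies $|w|\le1$.

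Replace $\Phi_j$ by an independent copy, obtaining $\bar p_j$, $\bar p_j'$ and $H^{(j)}$. Using the same $w$ in the supremum for $H^{(j)}$ gives
$$\Delta_j:=(H-H^{(j)})_+\le3\int|w|\,(p_j+p_j'+\bar p_j+\bar p_j')\le12.$$
By Cauchy–Schwarz, $\Delta_j^2\le36\int w^2(p_j+p_j'+\bar p_j+\bar p_j')$. Both $\bar p_j$ and $\bar p_j'$ have mean $p$. Averaging over the copies, denoted $\bar{\mathbb E}$, we obtain
$$\sum_j\bar{\mathbb E}\Delta_j^2\le36\int w^2(m+m'+2Jp)=36H.$$

Let $\theta>0$, $U=e^{-\theta H}$ and $U^{(j)}=e^{-\theta H^{(j)}}$. Tensorization of entropy and the inequality $\operatorname{Ent}U\le\operatorname{Cov}(U,\ln U)$, applied in each coordinate, give
$$\operatorname{Ent}U\le\sum_j\mathbb E[(U^{(j)}-U)\theta\Delta_j]\le36\theta^2e^{12\theta}\,\mathbb E[HU]\le36\theta^2e^{12\theta}\,\mathbb EH\,\mathbb EU.$$
The last step holds because $U$ is a decreasing function of $H$.

Hence the derivative of $\theta^{-1}\ln\mathbb Ee^{-\theta H}$ is at most $36e^{12\theta}\mathbb EH$. This function tends to $-\mathbb EH$ as $\theta\to0$. Integrating up to $\theta=1/100$ yields
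$$\mathbb Ee^{-H/4}\le\mathbb Ee^{-H/100}\le e^{-\mathbb EH/200}.$$

**Step 3: The mean of $H$.** In a single matrix $\Phi_j$, exchange the columns in $\Omega\setminus\Gamma$ with those in $\Gamma\setminus\Omega$. This preserves the joint law, fixes $m+m'$, and changes the sign of $p_j-p_j'$. So the cross terms in $(m-m')^2$ contribute nothing to $\mathbb EH$. Jensen's inequality over $\Phi_2,\dots,\Phi_J$ then gives
$$\mathbb EH\ge J\,\mathbb E\int\frac{(p_1-p_1')^2}{p_1+p_1'+4Jp}\ge J\,\mathbb E(F_\Omega-F_\Gamma)^2.$$
Here $F_\Gamma=\sqrt{\ell(\Phi_\Gamma,y)+2J}$, and $y\sim p$ is independent of $\Phi$.

Given $y$, $F_\Omega$ is a symmetric function of $K$ i.i.d. columns. Let $F_\Omega=\sum_{D\subseteq\Omega}F^D$ be its orthogonal Hoeffding decomposition, in which $\mathbb E(F^D)^2$ depends only on $|D|$. Among the subsets of $\Omega$ of any given positive size, a fraction at least $t/K$ meet $\Omega\setminus\Gamma$. Therefore
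$$\mathbb E(F_\Omega-F_\Gamma)^2=2\sum_{D\subseteq\Omega,\;D\not\subseteq\Gamma}\mathbb E(F^D)^2\ge\frac tK\,\mathbb E(F_\Omega-F'')^2.$$
Here $F''=\sqrt{\ell''+2J}$ is computed from the same $y$ and an independent matrix.

Given $y$, the variable $\ell''$ is independent of $\ell$ and has mean one, so $\ell''\le2$ with probability at least $1/2$. When $\ell\ge4$ and $\ell''\le2$,
$$(F_\Omega-F'')^2\ge\frac{(\ell-\ell'')^2}{2(\ell+\ell''+4J)}\ge\frac{\ell^2}{44\max\{\ell,J\}}.$$
It follows that
$$\mathbb EH\ge\frac t{88K}\,\mathbb E_Q\big[\ell\min\{\ell,J\};\,\ell\ge4\big]\ge\frac{t(V-4)}{88K}.$$

**Step 4: Union bound.** By Steps 1–3, $\Gamma$ ties with or beats $\Omega$ with probability at most $q^t$, where $q=e^{-(V-4)/(20000K)}$. There are at most $\binom KtN^t$ competitors for each $t$. The error probability is therefore at most $(1+Nq)^K-1\le e^{KNq}-1$. ∎

## Appendix C: Proof of Proposition 2

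Take $\Omega$ uniform and independent of data drawn from $\mathbb Q$. Success then has probability at most $\mu$. By Cauchy–Schwarz, its true probability is at most $\sqrt\mu\,\|\Lambda_\Omega\|$, with the norm taken in $L^2(\mathbb Q)$. Lemma 1(c) and (1) give (3).

For (4), call sensor $j$ *heavy* if $\ell(\Phi_{j,\Omega},y_j)>J$. The expected number of heavy sensors is $JP(\ell>J)\le V$. Thus, outside an event of probability at most $V/b+JS/\tau$, at most $b$ sensors are heavy and every true pair has $\ell\le\tau$. Let $\Lambda'_\Omega$ be the $\mathbb Q$-density of the data restricted to this good event.

Put $k=\ell\,\mathbf 1\{\ell\le J\}$, so that $\|k\|^2\le V$. Group the permutations by the set $D$ of heavy sensors and the set $D'$ of their packets. This gives
$$\Lambda'_\Omega\le\sum_{i\le\min(b,J)}\tau^i\binom Ji^{-1}\sum_{|D|=|D'|=i}\Lambda_{J-i}[k],$$
where each last factor is evaluated on the sensors outside $D$ and the packets outside $D'$. By the triangle inequality and (2),
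$$\|\Lambda'_\Omega\|\le\sqrt e\,(J+1)^{V/2}\sum_{i\le b}\tau^i\binom Ji\le\sqrt e\,\tau^b(J+1)^{b+V/2}.$$
Applying Cauchy–Schwarz on the good event proves (4). ∎

## Appendix D: Proofs of the Remaining Results

*Proof of Theorem 1:* For $M=K$, Lemma 1(b) and monotone convergence give $V\to\infty$. Proposition 1 proves the first part.

For $M<K$, put $C=e^{2(S-1)}$. Since $\mathbb E_{\mathbb Q}\Lambda_\Omega=1$, inequality (1) and the Paley–Zygmund inequality give $\mathbb Q(\Lambda_\Omega\ge1/2)\ge1/(4C)$.

Let $\Gamma$ differ from $\Omega$ in one index. Under $\mathbb Q$, the variables $\Lambda_\Omega$ and $\Lambda_\Gamma$ are conditionally i.i.d. given the packets and the shared columns. By Jensen's inequality, both are at least $1/2$ with probability at least $1/(16C^2)$. The error probabilities under $\Omega$ and $\Gamma$ therefore sum to at least
$$\mathbb E_{\mathbb Q}\min\{\Lambda_\Omega,\Lambda_\Gamma\}\ge1/(32C^2).$$
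Averaging over all such pairs proves the second part. ∎

*Proof of Theorem 2:* Let $M\ge K+1$ and $|\Gamma|=K$. Unless $\pi(i)=j$ and $\Gamma=\Omega$, the packet $\tilde y_i$ has a density given $\Phi_{j,\Gamma}$. It then almost surely lies outside the range of $\Phi_{j,\Gamma}$. Testing range membership thus reveals $\Omega$ and $\pi$, and solving the linear systems gives the signals.

Let $M\le K$. A packet has covariance $K$ times the identity, so the Gaussian entropy bound gives
$$D_0\le\tfrac M2\ln K-\tfrac12\mathbb E\ln\det W<\infty.$$
Let $X$ count the sensors whose packets are guessed correctly. If the pairs $(\Phi_{j,\Omega},y_j)$ were drawn from $Q$, then $\pi$ would be independent of the data. In that case, for $\theta>0$,
$$\mathbb Ee^{\theta X}\le\sum_i\binom Ji(e^\theta-1)^i\frac{(J-i)!}{J!}\le\exp(e^\theta-1).$$
The relative entropy of the true joint law of the data and $\pi$ from this law is $JD_0$. The Donsker–Varadhan inequality gives $\theta\,\mathbb EX\le JD_0+e^\theta$ under the true law. Take $\theta=\ln J$.

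Finally, the packets are almost surely distinct, so an exact reconstruction of $x_j$ identifies its packet $\Phi_jx_j$. ∎

*Proof of Theorem 3:* A decoder can discard measurements. We may therefore assume $M=(1\pm\varepsilon)M^*+O(1)$, so that
$$I/L\to\gamma=(1\pm\varepsilon)^2c(\beta)^2/4.$$
Lemma 2 applies because $L\to\infty$ and $L=o(K)$.

For $s\in[0,1]$ we have $V\le J^{1-s}\mathbb E_P\ell^s$. In (6) and (7), choose $s$ to be the point of $[0,1]$ nearest to $(\beta-\gamma)/(2\gamma)$. The two bounds then agree:
$$\frac{\ln V}L\to v(\beta,\gamma)=\begin{cases}\beta,&\beta\le\gamma,\\ \beta-(\beta-\gamma)^2/(4\gamma),&\gamma\le\beta\le3\gamma,\\ 2\gamma,&3\gamma\le\beta\le\infty.\end{cases}$$
As a function of $\gamma$, $v$ is continuous and strictly increasing until it reaches $\beta>1$. It equals one exactly at $\gamma=c(\beta)^2/4$. For $\beta\ge3/2$ this point is $1/2$. For $\beta\le3/2$ it is $(\sqrt{2\beta-1}-\sqrt{\beta-1})^2$, the smaller root of $(\beta-\gamma)^2=4\gamma(\beta-1)$.

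Above the threshold, $V\ge e^{(1+\eta)L}$ eventually, for some $\eta>0$. Since $\binom NK\ge(N/K)^K\ge2^K$,
$$K\ln N\le(1+\log_2K)\,e^L=e^{(1+o(1))L}.$$
Thus $V/(K\ln N)\to\infty$, and Proposition 1 proves the first part.

Below the threshold, put $\rho=K/N\le1/2$, and define success by $|\hat\Omega\cap\Omega|\ge(\rho+\delta)K$. We may assume $\delta<1/2$. Hoeffding's hypergeometric bound [13] allows
$$\mu=e^{-K\,\mathrm{kl}(\rho+\delta\|\rho)},$$
where $\mathrm{kl}$ is binary relative entropy. We have
$$\mathrm{kl}(\rho+\delta\|\rho)\ge\max\{2\delta^2,\;\delta\ln(1/\rho)-\ln2\}\ge c_\delta\ln(e/\rho).$$
Since $e^L\le K\ln(e/\rho)$, it follows that $\mu\le\exp(-c_\delta e^L)$.

If $\beta=\infty$, then (6) gives $S\le e^{(2\gamma+o(1))L}$ with $2\gamma<1$, and the bound (3) tends to zero.

If $\beta<\infty$, then $V\le e^{(1-2\eta)L}$ eventually, for some $\eta\in(0,1/2)$. In (4), take $b=\lceil e^{(1-\eta)L}\rceil$ and $\tau=JSe^L=e^{O(L)}$. The first two terms tend to zero. The logarithm of the third is at most
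$$-\tfrac12c_\delta e^L+O(Le^{(1-\eta)L})\to-\infty.\qquad∎$$

*Proof of Corollary 1:* The groups are independent given $\Omega$. The pairwise bound in Appendix B is therefore raised to the power $G$, which replaces $V-4$ by $G(V-4)$ in Proposition 1. The density $\Lambda_\Omega$ factors over groups, which replaces $S-1$ by $G(S-1)$ in (3). Now repeat the proof of Theorem 3. For $\gamma>(1-\kappa)/2$ we have $\kappa+v(\beta,\gamma)>1$. For $\gamma<(1-\kappa)/2$ we have $GS\le e^{(\kappa+2\gamma+o(1))L}$ with $\kappa+2\gamma<1$. ∎

*Proof of Proposition 3:* If $n\notin\Omega$, the columns and packets are independent. If $n\in\Omega$, they form a broken sample of the pair $(\phi_n,y)$, where $\phi_n$ is the $n$th column. The kernel of this pair is $\ell_1=\mathbb E_Q[\ell|\phi_n,y]$, so it inherits $\lambda_1^2\le1/K$.

By Jensen's inequality, replacing $y$ by $z$ can only increase the norm of the kernel. Given $u_n$, the pair $(\phi_n,z)$ is Gaussian with correlation $u_n$ in each coordinate. Mehler's formula and the inequality $(1-ab)^2\ge(1-a^2)(1-b^2)$ give
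$$\|\ell_1\|^2\le\mathbb E(1-u_nu_n')^{-M}\le\big(\mathbb E(1-u_n^2)^{-M/2}\big)^2=\Big(\frac{\mathbb E\chi_{K-1}}{\mathbb E\chi_{K-1-M}}\Big)^2\to1.$$
By (1), the chi-square divergence between the two laws tends to zero, uniformly in $N$ and $J$. So does their total variation distance. ∎
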